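# WORST-CASE TERMINATION OF GMRES WITH THE BEST SYMMETRIC CENTRAL-NULL PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a saddle point system with $n$ primal unknowns and $m$ constraints, the central-null preconditioner of Pestana and Rees has one free block, of order $p=n-m$. We show that, with the best symmetric choice of this block, the worst-case number of steps that GMRES takes to terminate in exact arithmetic is $\log_2p+O(1)$. Every system admits a positive definite block that meets this bound. Conversely, there are explicit systems for which every symmetric block, combined with any fundamental null-space basis, needs at least $\log_2(p+1)+2$ steps for some right-hand side. Logarithmic growth persists when the leading block is arbitrarily close to the identity. The results concern exact termination, not convergence to a fixed tolerance.

**Key words.** saddle point systems, block diagonal preconditioning, minimal polynomial, Horn's problem

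**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction.

Let

$$\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{m\times n},\quad p=n-m\ge1. \tag{1.1}$$

Throughout, $B$ has rank $m$, and the symmetric positive semidefinite matrix $A$ is definite on $\ker B$. Order the unknowns so that $B=[B_1\ B_2]$ with $B_1$ nonsingular, and partition $A$ accordingly. After a symmetric permutation, $\mathcal A$ and the *central-null preconditioner* of Pestana and Rees [13] are

$$\widehat{\mathcal A}=\begin{bmatrix}\widehat A&\widehat B^T\\ \widehat B&A_{22}\end{bmatrix},\quad
\mathcal P=\begin{bmatrix}\widehat A&0\\0&\widetilde N\end{bmatrix},\quad\text{where}\quad
\widehat A=\begin{bmatrix}A_{11}&B_1^T\\B_1&0\end{bmatrix},\quad \widehat B=[A_{21}\ \ B_2^T].$$

The block $\widetilde N$ is normally a symmetric positive definite approximation to the null-space matrix $N=A_{22}-\widehat B\widehat A^{-1}\widehat B^T$, which is itself positive definite. We write $\deg(\widetilde N)$ for the degree of the minimal polynomial of $\mathcal P^{-1}\widehat{\mathcal A}$. This is the largest number of steps that GMRES can take, over all right-hand sides, in exact arithmetic.

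Murphy, Golub, and Wathen [11] showed that a block diagonal preconditioner containing the exact Schur complement gives termination in three steps when the (2,2) block is zero. In $\widehat{\mathcal A}$ that block is generally nonzero. Of the four preconditioners in [13], the central-null one is the only one for which $\widetilde N=N$ does not guarantee termination within two steps, and Table 3 of [13] reports up to 34 iterations for it.

Southworth and Olivier [14] proved that the exact Schur complement gives no fixed bound for block diagonal preconditioning of general $2\times2$ block matrices. They asked whether some other (2,2) block is optimal. Other work on nonzero diagonal blocks either encloses the eigenvalues in intervals (see [2]) or obtains two eigenvalues by giving up the block diagonal form [12]. For symmetric $\widetilde N$ we know of no published general termination bound that is sublinear in $p$, and of no growing lower bound valid for all choices.

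Here we answer the question for symmetric blocks in the setting (1.1), with termination as the criterion. We prove that

$$\max_{\mathcal A:\ n-m=p}\ \ \min_{\widetilde N}\ \deg(\widetilde N)=\log_2p+O(1). \tag{1.2}$$

This holds whether $\widetilde N$ ranges over positive definite or over all nonsingular symmetric matrices, and whether $B_1$ is prescribed or also optimized. The choice $\widetilde N=N$ can need $2p+1$ steps. It can therefore be improved exponentially, but not to a constant. In the upper bound $p$ may be replaced by $s+1$, where $s$ is the absolute difference between the numbers of positive and negative eigenvalues of $A_{22}-N$.

The upper bound uses the solution of Horn's problem by Klyachko and by Knutson and Tao (see [6]), its real multiplicative form [1], and the spectral tetris construction [3]. The lower bound adapts a truncation argument of Li and Mathias [10]. The closest logarithmic phenomenon we know is due to Choi and Wu [4], who counted the projections needed to express a positive contraction as a convex combination. Horn's problem for a combined list of eigenvalues is studied in [5], and it is the number of distinct entries in such a list that we minimize.

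Section 2 reduces the problem to one about quadratic matrix polynomials. The lower bounds are in section 3 and the upper bounds in section 4. Section 5 concludes.

## 2. Reduction to a quadratic matrix polynomial.

For nonsingular symmetric $\widetilde N$ define

$$E=N^{-1/2}A_{22}N^{-1/2}-I,\qquad F=N^{-1/2}(\widetilde N+A_{22})N^{-1/2}-2I,$$

$$Q(w)=w^2I+wF-E.$$

The system and $B_1$ determine $E$. Since $Q(1)=N^{-1/2}\widetilde NN^{-1/2}$, choosing a positive definite $\widetilde N$ is the same as choosing a symmetric $F$ with $Q(1)\succ0$. Let $d(Q)$ be the sum of the orders of the poles of $Q^{-1}$.

**LEMMA 2.1.** *We have $\deg(\widetilde N)\le d(Q)+1$, with equality if $E$ is nonsingular and $2m>p$.*

*Proof.* The degree is the sum of the pole orders of $(\widehat{\mathcal A}-\lambda\mathcal P)^{-1}$. The quadratic in the proof of [13, Theorem 2.1] satisfies

$$q(\lambda):=\lambda(\lambda-1)\widetilde N-\lambda A_{22}+N=\lambda^2N^{1/2}Q(1-1/\lambda)N^{1/2}.$$

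As $q(0)$ and $Q(1)$ are nonsingular, the poles of $q^{-1}$ and $Q^{-1}$ correspond, with equal orders. Block elimination gives

$$(\widehat{\mathcal A}-\lambda\mathcal P)^{-1}=\frac1{1-\lambda}\left(\begin{bmatrix}\widehat A^{-1}&0\\0&0\end{bmatrix}+Vq(\lambda)^{-1}V^T\right),\qquad V=\begin{bmatrix}-\widehat A^{-1}\widehat B^T\\(1-\lambda)I\end{bmatrix}.$$

The (2,2) block is $(1-\lambda)q(\lambda)^{-1}$. Hence the pole order equals that of $q^{-1}$ at each $\lambda\ne1$, and exceeds it by at most one at $\lambda=1$. If $E$ is nonsingular, then $1$ is not a pole of $q^{-1}$. If $2m>p$, a null vector of $\widehat B$ shows that $1$ is nevertheless an eigenvalue of $\mathcal P^{-1}\widehat{\mathcal A}$. ∎

## 3. Lower bounds.

### 3.1. A family of systems.

Take $m=p$ and

$$A=\begin{bmatrix}I&\Theta\\ \Theta&I\end{bmatrix},\qquad B=[I\ \ {-I}],\qquad \Theta=\operatorname{diag}(\theta_i),\quad|\theta_i|<1. \tag{3.1}$$

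A nonsingular $B_1$ contains exactly one of columns $i$ and $p+i$, for each $i$. Exchanging these two unknowns and negating constraint $i$ leaves (3.1) unchanged. Thus every choice of $B_1$ gives, up to ordering,

$$A_{22}=I,\qquad N=2(I+\Theta),\qquad E=\tfrac12(I+\Theta)^{-1}-I.$$

The eigenvalues of $E$ can be prescribed arbitrarily in $(-3/4,\infty)$.

For a real symmetric matrix function $M(w)$ of order $p$, let $\mu_1(w)\le\dots\le\mu_p(w)$ be its eigenvalues. Intersecting two spectral subspaces shows that, for $i\le j$,

$$\mu_i(u)\ge0\ge\mu_j(w)\ \Longrightarrow\ M(w)-M(u)\preceq0\text{ on a subspace of dimension }j-i+1. \tag{3.2}$$

### 3.2. The sharp lower bound.

We begin with positive definite $E$.

**LEMMA 3.1.** *Let $E$ have eigenvalues $e^{h_1}\ge\dots\ge e^{h_p}$, and let $F$ be symmetric. There are positive integers $k_1\le\dots\le k_c$ with sum $p$ and $c\le d(Q)-1$ such that, for each $i$,*

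$$h_{r+1}+\dots+h_p\le\sum_{l\ge i}k_lh_{k_l},\qquad r=k_1+\dots+k_{i-1}. \tag{3.3}$$

*Proof.* Let $M(w)=Q(w)/w=F+wI-E/w$. On each of $(-\infty,0)$ and $(0,\infty)$, every $\mu_j$ increases strictly from $-\infty$ to $\infty$. It therefore has one positive zero $a_j$ and one negative zero $-b_j$. These are all $2p$ zeros of $\det Q$, so the numbers $v_j=\ln(a_jb_j)$ have sum $h_1+\dots+h_p$.

Call a maximal set of indices on which $(a_j,b_j)$ is constant a *cell*. Both sequences are monotone, so the cells are intervals and there are at most $d(Q)-1$ of them. Let the $k_l$ be their sizes. Since

$$M(a)-M(-b)=(a+b)\bigl(I-E/(ab)\bigr),$$

(3.2) gives $v_j\le h_k$ on a cell of size $k$.

It remains to show that any $r\ge1$ of the $v_j$ have sum at most $h_1+\dots+h_r$. With $F$ fixed, $a_j$ and $b_j$ are nondecreasing in $E$ for the semidefinite order. If $E=tI$, then $a_jb_j=t$ for all $j$. Form $E'$ by raising the last $p-r$ eigenvalues of $E$ to $e^{h_r}$. The corresponding numbers satisfy

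$$v_j'\ge\max(v_j,h_r),\qquad \sum_jv_j'=h_1+\dots+h_r+(p-r)h_r.$$

Any $p-r$ of them contribute at least $(p-r)h_r$, which proves the assertion. Apply it to the union of the first $i-1$ cells to obtain (3.3). ∎

**THEOREM 3.2.** *Choose $\Theta$ in* (3.1) *so that $E$ has eigenvalues $e^{h_k}$, where $h_k=(2p)^{-k}$. Then $A$ has condition number less than $10$, and*

$$\deg(\widetilde N)\ge\log_2(p+1)+2$$

*for every choice of $B_1$ and every nonsingular symmetric $\widetilde N$.*

*Proof.* The condition number is $4e^{h_1}+3<10$. By (3.3), $h_{r+1}\le p\,h_{k_i}$, and hence $k_i\le r+1$. Each cell thus at most doubles $r+1$, so $p+1\le2^c$. Lemmas 2.1 and 3.1 give $\deg(\widetilde N)\ge c+2$. ∎

Logarithmic growth does not depend on such rapid decay.

**COROLLARY 3.3.** *If instead $h_k=1/(k(k+1))$, then $\deg(\widetilde N)\ge\ln(p+1)+1$ for every $B_1$ and every nonsingular symmetric $\widetilde N$.*

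*Proof.* For $1\le x\le p+1$ put

$$y(x)=1+\sum_{k_l\le x}k_l,\qquad z(x)=\frac1{p+1}+\sum_{k_l>x}\frac1{k_l}.$$

By (3.3), $yz\ge1$, so $y/x+xz\ge2$. Integrating against $dx/x$ gives $2c+2\ge2\ln(p+1)$. ∎

### 3.3. Leading blocks near the identity.

The preceding systems have $A_{22}\succ N$. However, $A_{22}\preceq N$ whenever $A$ is diagonal, and also for the three matrices in [13, Table 1]. In this regime $Q$ may have complex and defective eigenvalues. We show that they do not remove the logarithm.

After scaling $w$, a quadratic with $E\prec0$ takes the form $Q(w)=w^2I+wF+K$, where $K$ has eigenvalues $e^{h_1}\ge\dots\ge e^{h_p}\ge1$. Apply the congruence by $((I+K)/2)^{-1/2}$ to $Q(w)/w$, and keep the name $F$ for the free coefficient. We obtain

$$M(w)=F+w(I-D)+w^{-1}(I+D),\qquad D=(K-I)(K+I)^{-1}.$$

Note that

$$M(w)-M(u)=(w-u)\bigl((I-D)-(I+D)/(uw)\bigr). \tag{3.4}$$

By the minimax principle, if $t(I-D)\preceq I+D$ on a subspace of dimension $k$, then $t\le e^{h_k}$.

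We use the following standard facts about Jordan chains [7]. If $M^{-1}$ has a pole of order $\iota$ at $w$, then $\det M$ vanishes there to order $\rho_1+\dots+\rho_\iota$, where $\rho_1\ge\dots\ge\rho_\iota\ge1$. Here $\rho_1=\dim\ker M(w)$, and $\rho_2$ is the dimension of

$$\{x\in\ker M(w):M'(w)x\in\operatorname{range}M(w)\}.$$

For real $w$ the form $x^TM'(w)x$ vanishes on this last space. In particular, $\iota=1$ if the form is definite on the kernel.

We now group the $2p$ zeros of $\det M$ into weighted *items*. On $(0,1)$ we have $M'\prec0$, and every $\mu_j$ tends to $+\infty$ at $0^+$ and at $+\infty$. For each $j$ with $\mu_j(1)<0$, let $a_j$ be the zero of $\mu_j$ in $(0,1)$ and let $b_j$ be its first zero beyond $1$. These two zeros form an item, called a *pair*, of weight $\ln(a_jb_j)$. Pair negative zeros in the same way, using $-M(-w)$.

The pairs use all the zeros in $(-1,1)$. Each remaining zero $w$, counted with multiplicity, is an item of weight $\ln|w|$, called a *single*.

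**LEMMA 3.4.** *Every single has $|w|\ge1$. The items can be divided into at most $2d(Q)$ cells, each of size at most $p$, so that the weights in a cell of size $k$ are at most $h_k$.*

*Proof.* Group identical pairs together. By monotonicity in $j$, this gives no more cells than there are distinct real zeros. The bound on their weights follows from (3.2) and (3.4).

It remains to divide the singles at a pole $w$ of order $\iota$ into at most $\iota$ cells. If $w$ is not real, the imaginary part of $x^*M(w)x=0$ gives $|w|^2x^*(I-D)x=x^*(I+D)x$ on the kernel. Thus $1\le|w|^2\le e^{h_{\rho_1}}$, and we take cells of sizes $\rho_1,\dots,\rho_\iota$. The same sizes serve at $w=\pm1$, where the weight is zero.

Now let $w>1$; the case $w<-1$ is symmetric. Suppose that $k$ indices $j$ have $\mu_j(w)=0$ without $w$ being their $b_j$. If $k>0$, the smallest of them has $\mu_j(u)\ge0$ for some $u\in[1,w)$. Then (3.2) and (3.4) give $w\le uw\le e^{h_k}$, and these $k$ singles form one cell. The others form cells of sizes $\rho_2,\dots,\rho_\iota$. For them $w^2\le e^{h_{\rho_2}}$, because the form of $M'(w)$ vanishes on a space of dimension $\rho_2$. ∎

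The next lemma replaces the truncation argument of Lemma 3.1.

**LEMMA 3.5.** *Let $K_0\succeq I$ and $\operatorname{rank}(K_0-I)=k$. There is $\varepsilon>0$ such that, for all $K\succeq I$ with $\|K-K_0\|_2<\varepsilon$ and all symmetric $F$, at least $k$ items have weight greater than $\varepsilon$.*

*Proof.* Take any sequence of problems with $K\succeq I$ and $K\to K_0$. It suffices to find a subsequence along which $k$ weights have a positive lower bound. We suppress the sequence index and pass to subsequences freely.

After orthogonal similarities, $F=\operatorname{diag}(f_1\le\dots\le f_p)$. We may assume that $D$ converges, that the $f_j$ and the zeros have possibly infinite limits, and that the indices of the pairs are fixed. Let $V_+$, $V_0$, and $V_-$ be the sets of $j$ for which $\lim f_j$ lies in $[-\infty,-2)$, $[-2,2]$, and $(2,\infty]$, respectively. Let $k_+,k_0,k_-$ be the ranks of the corresponding principal submatrices of $\lim D$. This limit is semidefinite of rank $k$, so $k_++k_0+k_-\ge k$.

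*Items from $V_\pm$.* Put $t(w)=(1-w)^2/w$ and $\gamma_j=-f_j-2$. Then

$$M(w)=F+2I+t(w)I+(w^{-1}-w)D,$$

so every positive pair satisfies

$$t(a_j)\le\gamma_j\le t(b_j)=t(1/b_j). \tag{3.5}$$

Each $j\in V_+$ eventually indexes a pair, and $\gamma_j$ stays away from zero. If the weight of this pair tends to zero, then (3.5) gives $t(a_j)/\gamma_j\to1$.

Let $\Gamma=\operatorname{diag}(\gamma_j)_{j\in V_+}$. There are $\delta\ge0$ tending to zero with $F+2I\succeq-(\Gamma\oplus0)-\delta I$. Since $w^{-1}-w\ge t(w)$ on $(0,1)$,

$$M(a_j)\succeq-(\Gamma\oplus0)+(t(a_j)-\delta)(I+D).$$

Hence $t(a_j)\le\gamma_j'+\delta$, where $\gamma'_j$ is the $j$th largest eigenvalue of $\Gamma^{1/2}R\,\Gamma^{1/2}$ and $R$ is the $V_+$ principal submatrix of $(I+D)^{-1}$.

We have $R\preceq I$, and $\lim(I-R)$ has rank $k_+$ because $D/2\preceq I-(I+D)^{-1}\preceq D$. By the multiplicative Lidskii theorem [10], the nonnegative vector $(\ln(\gamma_j/\gamma_j'))_j$ is majorized by the eigenvalues of $-\ln R$. Its $k_+$ largest entries therefore stay away from zero. For those indices $\limsup t(a_j)/\gamma_j<1$, so their weights stay away from zero. In the same way $V_-$ supplies $k_-$ items.

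*The remaining items.* Divide each row of $M$ for which $f_j$ is unbounded by $f_j$. The determinant then converges, locally uniformly on $\mathbb C\setminus\{0\}$, to $\det M_\infty$. Here $M_\infty$ is the limit of the principal submatrix on the other indices, and we denote its coefficients by $F_\infty$ and $D_\infty$. We count the zeros of $\det M_\infty$ on the unit circle.

Let $U$ be spanned by the eigenvectors of $F_\infty$ that lie in $\ker D_\infty$ and have eigenvalues in $[-2,2]$. Then $u=\dim U\le|V_0|-k_0$. The space $U$ reduces $M_\infty$ and contributes at most $2u$ zeros.

On $U^\perp$ there is no nonreal zero of modulus one. Indeed, taking imaginary parts would put a null vector in $\ker D_\infty$, and hence in $U$. At $w=\pm1$ the kernels in $U^\perp$ are eigenspaces of $F_\infty$ for $\mp2$, on which $M_\infty'=-2D_\infty$ is definite. They contribute at most $|V_0|-u$ zeros.

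By Hurwitz's theorem, at most $2|V_0|-k_0$ zeros approach the circle. There are $2|V_0|$ zeros outside the pairs indexed by $V_\pm$, so at least $k_0$ of these stay away from it. In a pair indexed by $V_0$ the inner zero approaches the circle, by (3.5) or its counterpart for negative pairs. The $k_0$ zeros therefore belong to distinct further items, whose weights stay away from zero. ∎

**THEOREM 3.6.** *For every $p$ there are systems* (3.1) *with $A$ arbitrarily close to $I$ and $A_{22}\preceq N$ such that*

$$\deg(\widetilde N)\ge\tfrac12\log_2(p+1)+1$$

*for every $B_1$ and every nonsingular symmetric $\widetilde N$. If $B_1$ is prescribed, the same bound holds for a system with $A=I$.*

*Proof.* Choose $h_1>0$ small. Given $h_1,\dots,h_k$, let Lemma 3.5 supply $\varepsilon_k$ for $\operatorname{diag}(e^{h_1},\dots,e^{h_k},1,\dots,1)$. Choose $0<h_{k+1}<h_k$ with $e^{h_{k+1}}-1<\varepsilon_k$.

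For $K=\operatorname{diag}(e^{h_i})$ and any $F$, at least $k$ items have weight greater than $h_{k+1}$, where $h_{p+1}=0$. By Lemma 3.4, the cells of size at most $k$ contain at least $k$ items, for every $k\le p$. List the cells by increasing size. If those listed so far contain $r<p$ items, the next has size at most $r+1$. Thus $2d(Q)\ge\log_2(p+1)$.

Finally, $E=-K/2$ arises from (3.1) with small $\Theta\succeq0$. It also arises from $A=I$, $B_1=I$, and a suitable diagonal $B_2$, for which $E=(I+B_2^2)^{-1}-I$. Apply Lemma 2.1. ∎

## 4. Upper bounds.

### 4.1. Patterns of multiplicities.

Let $\mathcal H_p$ be the set of triples $(\alpha,\beta,h)$ of nonincreasing vectors that are the spectra of real symmetric matrices $X$, $Y$, and $Y-X$ of order $p$. We use two published results.

- **(H1)** $\mathcal H_p$ is a convex polyhedral cone [6, Theorems 1 and 3].
- **(H2)** If $(\alpha,\beta,h)\in\mathcal H_p$, there are real symmetric positive definite $S,G$ such that $S$, $G$, and $S^{1/2}GS^{1/2}$ have eigenvalues $e^{-\alpha_i}$, $e^{\beta_i}$, and $e^{h_i}$, respectively [1, Theorem 4.2].

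A *pattern* of length $p$ is a pair $(\mathcal I,\mathcal J)$ of subsets of $\{1,\dots,p-1\}$. Its *size* is $|\mathcal I|+|\mathcal J|$. It *supports* $h$ if some $(\alpha,\beta,h)\in\mathcal H_p$ has $\alpha_i=\alpha_{i+1}$ for $i\notin\mathcal I$ and $\beta_i=\beta_{i+1}$ for $i\notin\mathcal J$.

By (H1), the vectors supported by a pattern form a convex cone, which contains all constant vectors. Let $\omega_k$ consist of $k$ ones followed by zeros. Every nonincreasing $h$ satisfies

$$h=h_p\mathbf 1+\sum_{k<p}(h_k-h_{k+1})\omega_k, \tag{4.1}$$

so we concentrate on the $\omega_k$. We need three constructions.

*Reflection.* If $(\mathcal I,\mathcal J)$ supports $h$, then $(\mathcal J,\mathcal I)$ supports $h^*$, the nonincreasing rearrangement of $-h$.

*Concatenation.* Two patterns can be placed end to end, with the junction added to both sets. The size is the sum of the two sizes plus two. The result supports the merged list of any two vectors that they support. To see this, use $(X_1+tI)\oplus X_2$ and $(Y_1+tI)\oplus Y_2$ with $t$ large.

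*Fences.* Divide $\{1,\dots,p\}$ into $c$ consecutive intervals. Put the right ends of odd-numbered intervals in $\mathcal J$ and those of even-numbered intervals in $\mathcal I$, omitting $p$. This pattern has size $c-1$. Call a collection of intervals *admissible* if it contains the neighbors of each of its even-numbered members. Its indicator vector falls only at $\mathcal J$ and rises only at $\mathcal I$, so it equals $\beta-\alpha$ for permitted $\alpha,\beta$. Diagonal $X,Y$ then show that the fence supports $\omega_k$, where $k$ is the total length of the collection.

**LEMMA 4.1.** *Let $\varphi=(1+\sqrt5)/2$. There is a pattern of size at most $\log_\varphi p$ that supports every nonincreasing $h\in\mathbb R^p$.*

*Proof.* Let $\Phi_1=\Phi_2=1,\Phi_3,\dots$ be the Fibonacci numbers, and choose $c\ge1$ with $\Phi_{c+1}\le p<\Phi_{c+2}$. Then $c-1\le\log_\varphi p$. Take the fence with lengths $\Phi_1,\dots,\Phi_{c-1},x$, where $x=p+1-\Phi_{c+1}\in[1,\Phi_c]$.

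We show by induction that all totals $0,\dots,p$ are admissible. This is clear for $c\le2$. For odd $c$, omitting the last two intervals gives $0,\dots,\Phi_c-1$, and including the last gives $x,\dots,p$. For even $c$, omitting the last gives $0,\dots,\Phi_{c+1}-1$, and including the last two gives $x+\Phi_{c-1},\dots,p$. Now use (4.1). ∎

### 4.2. Reaching base two.

To match Theorem 3.2 we use noncommuting $X,Y$ and let the pattern depend on $h$.

**LEMMA 4.2.** *For each integer $C\ge2$ and each $p$, a single pattern of size at most $2C+2$ supports*

1. *$\omega_k$ whenever $p/C\le k\le p-p/C$, and*
2. *$\omega_k/k+\omega_l^*/l$ whenever $k,l\ge1$ and $k+l\le\min(p,Ck,Cl)$.*

*Proof.* Let $q=k+l\le C\min(k,l)$. We first construct an orthogonal projection $P$ of order $q$ and rank $k$, with constant diagonal $k/q$ and with $P_{ij}=0$ for $|i-j|\ge C+2$. Passing to $I-P$ if necessary, assume $k\le l$, so that $\lambda=q/k\in[2,C]$.

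Following [3], form a $k\times q$ matrix $T$. For $1\le i<k$, let $x_i$ be the fractional part of $i\lambda$, and put

$$\begin{bmatrix}\sqrt{x_i/2}&\sqrt{x_i/2}\\ \sqrt{1-x_i/2}&-\sqrt{1-x_i/2}\end{bmatrix}$$

in rows $i,i+1$ of columns $\lfloor i\lambda\rfloor+1,\lfloor i\lambda\rfloor+2$. These column pairs are disjoint because $\lambda\ge2$. Every other column $j$ has a one in row $\lceil j/\lambda\rceil$, and all remaining entries are zero. The columns are unit vectors. The rows are orthogonal, have squared norm $\lambda$, and are each supported on at most $C+2$ consecutive positions. Take $P=T^TT/\lambda$.

In case 1 let $q=p$ and $H=P$. In case 2 let $H=\frac q{kl}(P-\frac kqI)\oplus0$. In both cases $H$ has the required spectrum $h$. Group the indices by residue modulo $C+2$. Every diagonal block of $H$ is then $\gamma I$, where $\gamma=k/p$ or $0$.

Let $z$ be nonincreasing, constant on each group, and different on different groups. As $t\to\infty$, the matrix $t\operatorname{diag}(z)+H$ has spectrum $tz+\gamma\mathbf1+O(1/t)$. Hence each of the finitely many linear inequalities $\ell\ge0$ defining $\mathcal H_p$ satisfies

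$$t\,\ell(z,z,0)+\ell(0,\gamma\mathbf1,h)\ge-O(1/t).$$

Either $\ell(z,z,0)>0$, or it is zero and $\ell(0,\gamma\mathbf1,h)\ge0$. So $(tz,tz+\gamma\mathbf1,h)\in\mathcal H_p$ for large $t$. Take both $\mathcal I$ and $\mathcal J$ to be the set of group boundaries. ∎

The next lemma spends only one element of the pattern on each doubling of $k$.

**LEMMA 4.3.** *Let $0\le a<b$ be integers with $6\cdot2^b\le p$. A pattern of length $p$ and size at most $b-a+22$ supports all $\omega_k$ with $2^a\le k\le2^b$.*

*Proof.* Put $r=\lceil(b-a)/2\rceil$, $u=2^a$, and $v=2^ru$. Take the fence with lengths

$$u,\ v,\ 2u,\ 2v,\ \dots,\ 2^{r-1}u,\ 2^{r-1}v.$$

Its size is $2r-1\le b-a$. For $0\le i<2^r$, the total $iu$ is admissible using odd-numbered intervals alone. The total $v-u+iv$ is admissible using all the odd-numbered intervals and some even-numbered ones.

Concatenate this fence with the patterns of Lemma 4.2 for $C=3$ and lengths $3u$ and $3v$. Each has size at most eight. The first can contribute no ones or any number in $[u,2u]$, and the second none or any number in $[v,2v]$. We obtain every $k$ in

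$$[u,v+u]\cup[v,2v]\cup[2v-u,\ 2^rv+2v-u]\ \supseteq\ [2^a,2^b].$$

The length used is $2^rv+2u+3v\le6\cdot2^b$. Pad with an empty pattern supporting zero. There are at most three junctions, so the size is at most $b-a+16+6$. ∎

**LEMMA 4.4.** *Every nonincreasing $h\in\mathbb R^p$ is supported by some pattern of size at most $\log_2p+2^{24}+4$.*

*Proof.* Start with the pattern of Lemma 4.2 for $C=2^{23}+1$. It supports the terms of (4.1) with $p/C\le k\le p-p/C$. Since $\omega_{p-l}=\mathbf1+\omega_l^*$, what remains is, up to a constant vector,

$$\sum_{k<p/C}(x_k\omega_k+y_k\omega_k^*),\qquad x_k,y_k\ge0.$$

Call $\lfloor\log_2k\rfloor$ the *level* of $k$. Suppose that $x_k,y_l>0$ and that the levels of $k$ and $l$ differ by at most 22. Then our pattern supports $\omega_k/k+\omega_l^*/l$. Subtract the largest multiple of this vector that keeps both coefficients nonnegative. One coefficient vanishes, so the process ends after finitely many steps.

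A level with a nonzero $x_k$ is now at distance at least 23 from any level with a nonzero $y_l$. List the occupied levels in order, and divide the list into maximal runs of the same type. By Lemma 4.3 or its reflection, a run from level $a$ to level $b-1$ is supported at cost $b-a+22$. That lemma applies because $2^{b-1}<p/C$.

The next run begins at level $b+22$ or later. The costs therefore sum to at most $b_{\rm last}+22\le\log_2p$. The union of all the patterns used supports $h$. ∎

### 4.3. From patterns to preconditioners.

For nonsingular symmetric $E$, consider factorizations $E=S^{1/2}GS^{1/2}$ with $S\succ0$ and $G$ symmetric. Let $\tau(E)$ be the least value of $\nu(S)+\nu(G)$, where $\nu$ counts distinct eigenvalues. Then $\tau$ is invariant under orthogonal similarity and nonzero scaling, and it is subadditive over direct sums. By (H2) and Lemmas 4.1 and 4.4, a definite $E$ of order $p$ satisfies

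$$\tau(E)\le2+\min\{\log_\varphi p,\ \log_2p+2^{24}+4\}. \tag{4.2}$$

The proof of the next lemma uses the principle, going back to Horn [8], that critical points of such matrix maps are reducible; see also [9].

**LEMMA 4.5.** *Let $E$ be symmetric and nonsingular.*

1. *If $E$ has a nonsingular leading block $E_1$ with Schur complement $E_2$, then $\tau(E)\le\tau(E_1)+\tau(E_2)$.*
2. *There is a symmetric $F$ with $Q(1)\succ0$ and $d(Q)\le\tau(E)$.*

*Proof.* We treat both parts together, with an empty second block in part 2. Write $E=\Lambda E_0\Lambda^T$, where $E_0=E_1\oplus E_2$ and $\Lambda$ is block unit lower triangular. Optimal factorizations of the $E_i$ give $S=S_1\oplus S_2$ and $G=G_1\oplus G_2$ with

$$E=S^{1/2}e^WGe^{W^T}S^{1/2},$$

where $W$ is strictly block lower triangular and $\Lambda=S^{1/2}e^WS^{-1/2}$.

Split the space orthogonally into minimal subspaces invariant under $S,G,W,W^T$ and the projection onto the first block. The constructions below work for all sufficiently small $\varepsilon>0$. Using the same $\varepsilon$ on every summand preserves all coincidences between eigenvalues. We may therefore assume that there is only one summand. Every symmetric matrix commuting with the five matrices listed is then scalar.

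Consider

$$\Psi(U,G,W)=US^{1/2}e^WGe^{W^T}S^{1/2}U^T.$$

Here $U$ is orthogonal, $G$ varies by block diagonal orthogonal similarity, and $W$ is strictly block lower triangular. The values lie in the smooth hypersurface of symmetric matrices with determinant $\det E$. We claim that $\Psi$ is a submersion into this hypersurface at the given point, where $U=I$.

Let a symmetric $Z$ be orthogonal to the range of the derivative.

- Varying $U$ gives $ZE=EZ$. Thus $Y=ZE$ is symmetric and commutes with $E$.
- Varying $W$ produces $\Delta E+E\Delta^T$ for every strictly block lower triangular $\Delta$, so $Y$ is block diagonal. Comparing blocks in $YE=EY$ shows that $Y$ commutes with $\Lambda$, and hence with $\Lambda^T$ and $E_0$. Consequently $Z_0:=\Lambda^TZ\Lambda=YE_0^{-1}$.
- Varying $G$ shows that the block diagonal matrix $S^{1/2}Z_0S^{1/2}$ commutes with $G$. Equivalently $SZ_0E_0=E_0Z_0S$, that is, $SY=YS$.

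It follows that $Y$ commutes with all five matrices and is scalar. Thus $Z$ is a multiple of $E^{-1}$, the normal to the hypersurface, and the claim holds. By the implicit function theorem, any smooth family $\Psi_\varepsilon$ of maps into the same hypersurface, with $\Psi_0=\Psi$, takes the value $E$ for all small $\varepsilon$.

For part 1, replace $W$ by $W-\varepsilon^2W^T$, which has trace zero. With $T=I\oplus\varepsilon^{-1}I$,

$$e^{W-\varepsilon^2W^T}=Te^{\varepsilon(W-W^T)}T^{-1},$$

and the middle factor is orthogonal. Hence $E=S'^{1/2}G'S'^{1/2}$, where $S'$ and $G'$ are orthogonally similar to $S_1\oplus\varepsilon^{-2}S_2$ and $G_1\oplus\varepsilon^2G_2$, respectively. This proves part 1.

For part 2, put $R=S+\varepsilon^2G\succ0$ and $\Psi_\varepsilon=UR^{1/2}SR^{-1}GR^{1/2}U^T$. This matrix has the right determinant. It is symmetric because $SR^{-1}G=(G^{-1}+\varepsilon^2S^{-1})^{-1}$. After replacing $S$ and $G$ by orthogonally similar matrices, we therefore have $E=R^{1/2}SR^{-1}GR^{1/2}$. The quadratic

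$$Q(w)=R^{1/2}(wI+S/\varepsilon)R^{-1}(wI-\varepsilon G)R^{1/2}$$

is monic with constant term $-E$, and

$$Q(w)^{-1}=\varepsilon R^{-1/2}\bigl[(wI-\varepsilon G)^{-1}-(wI+S/\varepsilon)^{-1}\bigr]R^{-1/2}.$$

So $Q$ is symmetric. Its inverse has only simple poles, located at eigenvalues of $\varepsilon G$ and $-S/\varepsilon$. At $w=1$ the bracket tends to $I$ as $\varepsilon\to0$, so $Q(1)\succ0$ for small $\varepsilon$. ∎

Treating the positive and negative eigenvalues of $E$ separately would double the logarithm. The following lemma avoids this.

**LEMMA 4.6.** *If $E$ is nonsingular and has equally many positive and negative eigenvalues, then $\tau(E)\le36$.*

*Proof.* Let the eigenvalues be $e_i>0$ and $-e_i'<0$ for $1\le i\le q$. If $q\le3$, take $S=I$. Assume $q\ge4$.

For $0<\delta<e_i$, the matrix $\operatorname{diag}(e_i,-e_i')$ is orthogonally similar to one with leading entry $\delta$ and Schur complement $-e_ie_i'/\delta$. By Lemma 4.5,

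$$\tau(E)\le\tau(\operatorname{diag}(e^{x_i}))+\tau(\operatorname{diag}(e^{y_i}))$$

whenever $x_i+y_i=z_i:=\ln(e_ie_i')$ and $x_i<\ln e_i$. Scale invariance removes the last restriction and lets us shift $z$ to have median zero.

Put $L=\max|z_i|$. On the upper half of the $z_i$, let $(x_i,y_i)$ alternate between $(L,z_i-L)$ and $(z_i-L,L)$. On the lower half, let it alternate between $(-L,z_i+L)$ and $(z_i+L,-L)$. Both $x$ and $y$ have entries in $[-L,L]$ and take each extreme value at least $\lfloor q/4\rfloor\ge q/7$ times.

After sorting, their expansions (4.1) involve only $q/7\le k\le q-q/7$. Lemma 4.2 with $C=7$, together with (H2), bounds each of the two terms by 18. ∎

**THEOREM 4.7.** *Consider any system* (1.1) *and any choice of $B_1$. Let $s$ be the absolute difference between the numbers of positive and negative eigenvalues of $A_{22}-N$. There is a symmetric positive definite $\widetilde N$ with*

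$$\deg(\widetilde N)\le\min\{\log_2(s+1)+2^{24}+45,\ \ \log_\varphi(s+1)+41\}.$$

*If $A_{22}-N$ is definite, one can achieve $\deg(\widetilde N)\le\log_\varphi p+3$.*

*Proof.* The matrices $E$ and $A_{22}-N$ have the same inertia. Split $E$ orthogonally into a definite part of order $s$, a nonsingular part with equally many eigenvalues of each sign, and a zero part. Apply (4.2), Lemma 4.6, and part 2 of Lemma 4.5 to the first two. On the zero part take $Q(w)=w(w+1)I$, which adds at most two to $d(Q)$. Lemma 2.1 completes the proof. ∎

Since $s\le p$, Theorems 3.2 and 4.7 together prove (1.2).

### 4.4. Discussion.

For $\widetilde N=N$ we have $Q(w)=w^2I+(w-1)E$. On the systems of Theorem 3.2 its determinant has $2p$ distinct zeros, so $\deg(N)=2p+1$. Table 1 compares this with our bounds.

TABLE 1. *Proved termination counts for the systems of Theorem 3.2.*

| $p$ | $\widetilde N=N$ | best symmetric $\widetilde N$: at least | best symmetric $\widetilde N$: at most |
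|---|---|---|---|
| $10$ | 21 | 6 | 7 |
| $10^3$ | 2001 | 12 | 17 |
| $10^6$ | 2000001 | 22 | 31 |

No formula of the form $\widetilde N=Nf(N^{-1}A_{22})$, and in particular no linear combination of $N$ and $A_{22}$, attains the logarithmic bound in general. For such a choice $F$ commutes with $E$, so each eigenvalue of $-E$ is a product of two poles of $Q^{-1}$. If $E$ has $p$ distinct eigenvalues, this forces $d(Q)(d(Q)+1)/2\ge p$.

Theorem 4.7 is an existence result. Its block depends on the spectral decomposition of $E$ and may be badly scaled, and we do not propose it as a practical preconditioner. Likewise, the lower bounds do not prevent GMRES from reaching a given tolerance earlier.

## 5. Conclusion.

With the best symmetric block, central-null preconditioned GMRES terminates after $\log_2(n-m)+O(1)$ steps in the worst case. The three-step property of ideal Schur complement preconditioning therefore has no counterpart for symmetric central-null preconditioners, however the fundamental basis is chosen. The exact null-space matrix can nevertheless be exponentially far from optimal.

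Two constants remain undetermined. The additive constant in the base-two upper bound is very large, and we have not optimized it. For systems with $A_{22}\preceq N$, our results place the worst-case coefficient of $\log_2p$ between $1/2$ and $1$.
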